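# Lower Complexity Bounds for Harmonically Convex Programming: Many Constraints Prevent Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many evaluations are needed to solve a convex program with $m$ constraints, each well conditioned in a Euclidean seminorm of its own. An evaluation returns all derivatives of all constraints at one point. The dimension may be large, and the required accuracy is an inverse power of the condition number. For $k$-harmonically convex constraints and any fixed $\delta>0$, we prove that every deterministic method needs $\min(km^{1/4},k^{3/2-\delta})$ evaluations, up to polylogarithmic factors. If the seminorms are given and the condition numbers are at most $\kappa$, the bound is $\min(\sqrt\kappa\,m^{1/4},\kappa^{1-\delta})$ for deterministic methods and $\min(\sqrt\kappa\,m^{1/6},\kappa^{1-\delta})$ for randomized ones. Hence polynomially many constraints destroy the square root dependence on the condition number. Upper bounds show that the deterministic exponents are exact, for $m\le k^2$ in the first setting and for all $m$ in the second.

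**Key Words:** Convex programming, harmonic convexity, oracle complexity, acceleration, lower bounds.

## 1 Introduction

We are concerned with the intrinsic difficulty of the problem

$$\begin{array}{lll}\text{(CP)}&\min&c^{\mathrm T}x\\&\text{s.t.}&g_i(x)\le0,\quad i=1,\dots,m,\\&&x\in\mathcal B,\end{array}$$

where $\mathcal B$ is the unit ball of $\mathcal R^n$ and the $g_i$ are convex.

A function is $k$-harmonically convex if its Hessians at any two points agree within a factor $k$. Mehrotra and Sun (Ref. 1) analyzed a path following method under such a condition, and Zhang (Ref. 2) analyzed the Iri-Imai method. Sturm and Zhang (Ref. 3) gave a potential reduction method that needs $\mathcal O((m+k)k)$ iterations per digit of accuracy, against $\mathcal O(\sqrt m\,k^6)$ for the method of Ref. 1. The condition later reappeared under the name of Hessian stability (Ref. 4). These results leave open which dependence on $k$ and $m$ is necessary.

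For a single function with condition number $\kappa$, the answer is of order $\sqrt\kappa$ (Refs. 5-6). Nesterov (Ref. 6) extended this accelerated rate to any number of constraints, provided that all functions are well conditioned in one common norm. Zhang and Lan (Ref. 7) and Zoll and Grimmer (Ref. 8), again working in one norm, showed that a constrained problem costs about as many evaluations as the minimization of its optimal Lagrangian.

Harmonic convexity is different, because every constraint may have its own geometry. Suppose that $Q_i\preceq\nabla^2g_i\preceq\kappa Q_i$ for known matrices $Q_i$. Every nonnegative combination of the $g_i$ then still has condition number $\kappa$ relative to a known matrix, so one may expect acceleration to survive. However, the methods whose rates do not depend on $m$, such as those in Refs. 9-10, give only a rate of order $\kappa$ here.

We prove that acceleration does not survive. Fix $\delta>0$, let the accuracy be a suitable inverse power of $\kappa$ or $k$, and ignore polylogarithmic factors. The number of evaluations then obeys the following bounds.

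| Constraints and methods | Lower bound | Upper bound |
|---|---|---|
| $\kappa$-conditioned, deterministic | $\min(\sqrt\kappa\,m^{1/4},\kappa^{1-\delta})$ | $\min(\sqrt\kappa\,m^{1/4},\kappa)$ |
| $k$-harmonically convex, deterministic | $\min(k\,m^{1/4},k^{3/2-\delta})$ | $\min(k\,m^{1/4},k^2)$ |
| $\kappa$-conditioned, randomized | $\min(\sqrt\kappa\,m^{1/6},\kappa^{1-\delta})$ | $\min(\sqrt\kappa\,m^{1/4},\kappa)$ |

For sufficiently large $m$, the lower bound in the second row rises to $k^{2-\delta}$. The lower bounds are the main contribution. They allow derivatives of all orders and unlimited computation between evaluations, so they apply in particular to interior point methods.

Acceleration is known to fail for functions that are smooth in the $\ell_\infty$ norm (Ref. 11) or relative to a nonquadratic kernel (Refs. 12-13). In those results a single function is already hard. Here each function admits acceleration on its own, and the difficulty comes from their interaction. We know of no earlier lower bound of this kind.

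Several tools are borrowed. Resisting oracles and chain-like quadratics are classical (Refs. 5-6). The concealment of Hessians by local modifications is in the spirit of Ref. 14, and flat regions were used against randomized methods in Ref. 15. Our nested construction was suggested by the iterated spaces of Ref. 16, and the labeling in Section 5 is akin to a tree code (Ref. 17).

Section 2 fixes the model of computation. Section 3 builds the hard programs. Sections 4 and 5 derive the lower bounds, Section 6 gives the upper bounds, and Section 7 lists what remains open.

## 2 Preliminaries

Norms without a subscript are Euclidean, and $\mathbf 1$ is the all-one vector.

**Definition 2.1** A convex function $g\in C^2(\mathcal R^n)$ is *$k$-harmonically convex* if $\nabla^2g(x)\preceq k\nabla^2g(y)$ for all $x,y$. It is *$\kappa$-conditioned* with respect to $Q\succeq0$ if $Q\preceq\nabla^2g(x)\preceq\kappa Q$ for all $x$.

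A $k$-harmonically convex function is $k^2$-conditioned with respect to $\nabla^2g(0)/k$.

A single number $L\ge1$ will measure both the accuracy and the quality of the initial interior point.

**Assumption 2.1. Size.** We have $\|c\|\le1$, and $-1\le g_i(0)\le-2^{-L}$ and $\|\nabla g_i(0)\|\le1$ for all $i$.

A *solution* of (CP) is a feasible point whose objective value is within $2^{-L}$ of the optimum.

**Definition 2.2** The class $\mathcal H(m,k,L)$ consists of the programs, in any dimension, that satisfy Assumption 2.1 and have at most $m$ constraints, all $k$-harmonically convex. The class $\mathcal P(m,\kappa,L)$ is defined in the same way, with each $g_i$ being $\kappa$-conditioned with respect to a given matrix $Q_i$.

A method knows $n$, $c$, the parameters of the class and, in the case of $\mathcal P$, the matrices $Q_i$. An *evaluation* at a point of $\mathcal R^n$ returns the values and all existing derivatives of all $g_i$ at that point. We write $N(\cdot)$ for the least number of evaluations with which a deterministic method solves every program of a class. We write $N^{\rm rand}(\cdot)$ for the same quantity for randomized methods that succeed on each program with probability at least $1/2$.

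The next lemma makes derivatives beyond the first useless at finitely many points.

**Lemma 2.1. Prescribed Derivatives.** Let $f$ have a Lipschitz gradient, and let its Hessian lie almost everywhere in a compact convex set $\mathcal M$ of symmetric matrices. Let $M\in\mathcal M$, let $U$ be a finite set, and let $\sigma>0$. Then there is a $C^\infty$ function $\tilde f$ such that $|\tilde f-f|\le\sigma$, every Hessian of $\tilde f$ is within operator norm distance $1$ of $\mathcal M$, and

$$\tilde f(u+h)=f(u)+\nabla f(u)^{\mathrm T}h+h^{\mathrm T}Mh/2$$

for every $u\in U$ and all small $h$.

**Proof.** By subtracting a quadratic we may assume $M=0$. For $u\in U$ put $f_u(x):=f(x)-f(u)-\nabla f(u)^{\mathrm T}(x-u)$. Then $f_u=\mathcal O(\|x-u\|^2)$ and $\nabla f_u=\mathcal O(\|x-u\|)$.

Take a smooth $\zeta:\mathcal R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$, and let $\zeta_u(x):=\zeta(\eta\log\|x-u\|)$. For small $\eta>0$ these functions have small disjoint supports. Moreover, $\nabla\zeta_u=\mathcal O(\eta/\|x-u\|)$ and $\nabla^2\zeta_u=\mathcal O(\eta/\|x-u\|^2)$.

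The function $f_1:=f-\sum_u\zeta_uf_u$ is therefore uniformly close to $f$, and near each $u$ it equals the linearization of $f$ at $u$. Its Hessian is almost everywhere $(1-\sum_u\zeta_u)\nabla^2f+\mathcal O(\eta)$, and the first term lies in $\mathcal M$.

Finally, convolve $f_1$ with an even smooth probability density of small support. This leaves affine functions unchanged and averages the Hessians. It changes the values uniformly little, because $\nabla f_1$ is Lipschitz. □

## 3 Nested Flow Programs

The hard programs ask for a large flow through a network. Each group of arcs pays for its squared flow out of a budget. Some arcs, unknown to the method, are *blocked*, which means that they cost $\rho$ times more.

A blocked arc with budget $b$ still lets a flow of about $\sqrt{b/\rho}$ pass. If the budgets are of order one, a cut of $\sqrt\rho$ blocked arcs therefore leaks a unit flow. This is why the classical chain argument stops at $\sqrt\rho$. Using about $C^2$ constraints, we shall force the budgets along a cut to be about $1/C$ on average. The cut can then have about $\sqrt{\rho C}$ arcs, and they must be discovered in sequence.

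Fix $\delta\in(0,1)$, $\gamma\in\{2,3\}$, $m\ge1$ and reals $\rho\ge\tau\ge1$. Throughout, $\rho$ is sufficiently large in terms of $\delta$, and $A$ denotes constants that depend only on $\delta$. Put

$$p:=\lceil12\log_2\rho\rceil,\qquad\theta:=2p^2,\qquad\sigma:=1/\rho.$$

**Lemma 3.1. Parameters.** There are positive integers $r\le2+\log_2(1/\delta)$ and $C_1,\dots,C_r$, where $C_1,\dots,C_{r-1}$ are powers of two, such that with $C:=C_1\cdots C_{r-1}$ and $D_l:=pC_l$,

$$C_1\cdots C_{l-1}C_l^2\le\tau\quad(l<r),\qquad4(60\theta)^{r+1}C_r\le\sqrt{\rho/C},\tag{1}$$

$$m_0:=(2r-1)\prod_{l<r}4D_l^\gamma\le\min(m,\rho^3),\tag{2}$$

$$CC_r\ge\sqrt\rho\,\min(m^{1/\gamma},\tau^{1-\delta})^{1/2}/(\log\rho)^A.\tag{3}$$

**Proof.** Let $r$ be the least integer with $2^{1-r}\le\delta$, and let $E:=(2r-1)(4p^3)^{r-1}$. If $m<E$, take $r=1$ instead, so that $C=m_0=1$.

Otherwise put $Z:=\min((m/E)^{1/\gamma},\tau^{1-\delta})$ and $\tau_0:=Z^{1/(1-2^{1-r})}\le\tau$. For $l<r$ let $C_l$ be the largest power of two not exceeding $\tau_0^{2^{-l}}$. Then the first part of (1) holds, and $2^{-r}Z\le C\le Z$. Since $m_0\le EC^\gamma$, we obtain (2).

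In both cases let $C_r$ be the largest integer allowed by (1). It is positive because $C\le\rho^{1-\delta}$. As $E$ and $\theta$ are polylogarithmic in $\rho$, (3) follows. □

*The graphs.* A *letter* is a string of $p$ bits. A *word* $\omega$ of level $l$ is a string of $C_l$ letters, with bits $\omega_1,\dots,\omega_{D_l}$. Fix a *memory* $w\ge2p$. For every word $\omega$, the directed graph $G_l$ has the nodes and edges

$$(d;(\omega_i)_{d-w<i\le d})\quad(0\le d\le D_l),\qquad e_d(\omega):=(d;(\omega_i)_{d-w\le i\le d})\quad(1\le d\le D_l).$$

Here indices $i<1$ are omitted and equal tuples are identified. We call $d$ the *depth*. The edge $e_d(\omega)$ joins the nodes of $\omega$ of depths $d-1$ and $d$. The node of depth $0$ is the source, and each node of depth $D_l$ is joined to a common sink by an *exit arc*. Thus every word determines a path from source to sink.

An edge of depth $d$ has *stage* $j=\lceil d/p\rceil$. If $j\ge2$, its tuple contains the whole $(j-1)$th letter, which we call its *key*. An exit arc has stage $C_l+1$, and its key is the last letter.

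The *side edges* of $\omega$ are obtained from the edges $e_d(\omega)$ by flipping bit $d$ or, if $d>w$, bit $d-w$. They are exactly the edges that touch the path of $\omega$ without belonging to it, and there are at most $2D_l$ of them. A side edge has the same key as the edge from which it arises. The side edges of stage $j$ depend only on the first $j$ letters.

*The network.* Let $\mathcal N_r:=G_r$. For $l<r$, form $\mathcal N_l$ from $G_l$ by replacing every edge, but no exit arc, with a copy of $\mathcal N_{l+1}$. Our network is $\mathcal N_1$.

The copies of $\mathcal N_l$ in $\mathcal N_1$ are the *cells* of level $l$. A cell has an *address* $(e_1,\dots,e_{l-1})$, where $e_i$ is an edge of $G_i$. Its *period* $\mathbf j=(j_1,\dots,j_{l-1})$ lists the stages of these edges. The *own arcs* of a cell are its exit arcs and, if $l=r$, also its edges. The path of a word uses $\nu_l$ own arcs, where $\nu_l:=1$ for $l<r$ and $\nu_r:=D_r+1$.

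*The blocked arcs.* A *plan* assigns a word $\omega^{\mathbf j}$ of level $l$ to each period $\mathbf j$ of each level $l$. We order all letters of a plan as follows. Each word is read from left to right. For $l<r$, the whole word $\omega^{(\mathbf j,j)}$ is read, recursively, just before the $j$th letter of $\omega^{\mathbf j}$. Call the resulting sequence $\xi_1,\dots,\xi_S$. By (1),

$$CC_r\le S\le rCC_r\le\rho.\tag{4}$$

A cell is *active* if, for every $i$ with $j_i\ge2$, the key of $e_i$ is the $(j_i-1)$th letter of $\omega^{(j_1,\dots,j_{i-1})}$.

Suppose that $\xi_s$ is the $j$th letter of a word $\omega^{\mathbf j}$ of level $l$. Consider the side edges of $\omega^{\mathbf j}$ of stage $j$ in all active cells of period $\mathbf j$. If $l=r$, let $W_s$ be the set of these edges. If $l<r$, each of them has been replaced by a cell, and we let $W_s$ consist of the exit arcs of $\omega^{(\mathbf j,j)}$ in those cells.

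The set $W_s$ depends only on $\xi_1,\dots,\xi_s$. The sets $W_1,\dots,W_S$ are disjoint, and the arcs in their union $W$ are the *blocked* ones. Let $W_{S+1}:=\{*\}$, where $*$ is the exit arc of $\omega^\emptyset$ in the top cell. This arc is not blocked. We also use $W$ and $W_s$ for the corresponding coordinate projections.

**Lemma 3.2. Each Letter Locates the Next Arcs.** For each $s\le S$ there are disjoint sets of arcs $R_s(\xi)$, $\xi\in\{0,1\}^p$, which do not depend on the plan, such that $W_{s+1}\subseteq R_s(\xi_s)$.

**Proof.** Let $\xi_s$ be the $j$th letter of $\omega^{\mathbf j}$, of level $l$. Take the edges and exit arcs of stage $j+1$ and key $\xi$ in all cells of level $l$. Let $R_s(\xi)$ consist of the arcs that are equal to one of them or lie inside one of them. These sets are disjoint.

If $j=C_l$, then $W_{s+1}$ consists of exit arcs of $\omega^{\mathbf j}$, whose key is $\xi_s$. If $j<C_l$ and $l=r$, it consists of side edges of stage $j+1$, which have the same key. If $j<C_l$ and $l<r$, it lies in active cells of period $(\mathbf j,j+1,1,\dots,1)$, and the claim follows from the definition of activity. □

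*The constraints.* For $l<r$, every edge of $G_l$ will carry $q_l:=D_l^{\gamma-2}$ distinct *labels* from a set $\Lambda_l$ with $|\Lambda_l|\le4q_lD_l^2$. Each label belongs to one depth and is used only at that depth. The labelings are specified in Sections 4 and 5.

For a word $\omega$, let $\chi(\omega)\in\mathcal R^{\Lambda_l}$ count the labels on its path, and let $\lambda(\omega)$ count the labels on its side edges. Then $\chi(\omega)$ is a zero-one vector with $q_lD_l$ ones, and $\|\lambda(\omega)\|\le2\sqrt{q_lD_l}$.

A *type* of level $l$ is a tuple $\alpha\in\Lambda_1\times\dots\times\Lambda_{l-1}$. A cell has type $\alpha$ if $\alpha_i$ is a label of $e_i$ for each $i$. Since labels determine depths, every type has a period.

The variables are a flow $y$ on $\mathcal N_1$, with no sign restrictions, and a budget $b_\alpha$ for each type of level at least $2$. We set $b_\emptyset:=1$. Flow is conserved at all nodes other than the source and the sink, so $x=(y,b)$ ranges over a Euclidean space, which we identify with $\mathcal R^n$. Let $y_\alpha$ collect the flows on the own arcs of all cells of type $\alpha$, and let $z_\alpha:=(b_{(\alpha,\beta)})_{\beta\in\Lambda_l}$.

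The program maximizes the value $\mathrm{val}(y)$ of the flow, subject to

$$\phi_\alpha(y_\alpha)\le2\nu_l(b_\alpha+\sigma)\qquad(\alpha\text{ of level }l\le r),\tag{5}$$

$$\mathbf 1^{\mathrm T}z_\alpha+\psi_\alpha(z_\alpha)\le2q_lD_l(b_\alpha+\sigma)\qquad(\alpha\text{ of level }l<r),\tag{6}$$

and $\|x\|\le\rho^4$. There are at most $m_0$ constraints (5)-(6). To obtain the form (CP), we divide the variables by $\rho^4$ and all functions by $\rho^8$, and we minimize the negative of the objective.

**Definition 3.1** The functions $\phi_\alpha,\psi_\alpha$ are *admissible* for a plan if they vanish at $0$ together with their gradients and have the following properties.

(a) We have $\|u\|^2+\rho\|Wu\|^2\le3(\phi_\alpha(u)+\sigma)$ for all $u$, and $\phi_\alpha(u)\le2\|u\|^2+\sigma$ if $Wu=0$.

(b) There is a closed convex cone $K_\alpha$ such that $|\psi_\alpha(z)-\|z\|^2-\tau\,\mathrm{dist}(z,K_\alpha)^2|\le\sigma$ for all $z$.

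(c) If $\omega$ is the word of the period of $\alpha$, then $\chi(\omega)\in K_\alpha$, and $\lambda(\omega)^{\mathrm T}z\le(\theta/D_l)\mathbf 1^{\mathrm T}z$ for all $z\in K_\alpha$.

The following lemma says that every solution must use the arc $*$.

**Lemma 3.3. Gap.** Let the functions be admissible and let $L\ge12\log_2\rho$. Then the scaled program satisfies Assumption 2.1, and no point with

$$y_*^2\le(1+\|y_\emptyset\|^2)/\rho\tag{7}$$

gives a solution.

**Proof.** We show that the optimal value is at least $1$, whereas feasible points satisfying (7) have value at most $1/2$.

*A good point.* Send one unit of flow through the network, following in each cell the word of its period. This path enters no side edge of the word it is following, so it contains no blocked arc. Put $b_\alpha=1$ if the path meets a cell of type $\alpha$, and $b_\alpha=0$ otherwise.

A type determines the depths in an address, so the path meets at most one cell of each type. Hence $\|y_\alpha\|^2=\nu_lb_\alpha$ and $z_\alpha=b_\alpha\chi(\omega)\in K_\alpha$. Constraints (5) and (6) follow from (a) and (b). The squared norm of this point is at most $m_0(\rho+2)$, so the point is feasible.

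*Budgets of side edges.* Now let $x$ be any feasible point, and put $B_\alpha:=b_\alpha+2\sigma$. By (5) and (a),

$$\|y_\alpha\|^2+\rho\|Wy_\alpha\|^2\le6\nu_lB_\alpha.\tag{8}$$

In particular $B_\alpha\ge0$. Fix $\alpha$ of level $l<r$, and write $z,q,D,\lambda$ for $z_\alpha,q_l,D_l,\lambda(\omega)$. Let $z-u$ be the projection of $z$ on $K_\alpha$. By (6) and (b),

$$\mathbf 1^{\mathrm T}z+\tau\|u\|^2\le2qDB_\alpha.$$

All entries of $z$ are at least $-2\sigma$, so $\mathbf 1^{\mathrm T}z\ge-8\sigma qD^2$. With $B':=B_\alpha+4\sigma D$ we get $\mathbf 1^{\mathrm T}z\le2qDB'$ and $\|u\|^2\le2qDB'/\tau$. Applying (c) to $z-u$ gives

$$\begin{aligned}\lambda^{\mathrm T}z&\le(\theta/D)\mathbf 1^{\mathrm T}z+\big((\theta/D)\|\mathbf 1\|+\|\lambda\|\big)\|u\|\\&\le2\theta qB'+2\sqrt q\,(\theta+\sqrt D)\sqrt{2qDB'/\tau}\\&\le2\theta qB'+4\theta q\sqrt{2D^2B'/\tau}\\&\le\theta q\,(6B'+2D^2/\tau).\end{aligned}$$

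For each side edge $e$ of $\omega$, let $\beta(e)$ be a label of $e$ with the least budget. Since $\sigma\le1/\tau$,

$$\sum_eB_{(\alpha,\beta(e))}\le\lambda^{\mathrm T}z/q+4\sigma D\le30\theta(B_\alpha+D^2/\tau).\tag{9}$$

*The cut.* Call the top cell a *cut cell*, and assign it the empty type. Recursively, in a cut cell of period $\mathbf j$ and assigned type $\alpha$, the cell that replaces a side edge $e$ of $\omega^{\mathbf j}$ is a cut cell with assigned type $(\alpha,\beta(e))$.

Let $n_l$ be the number of cut cells of level $l$, and let $\Sigma_l$ be the sum of the values $B_\alpha$ assigned to them. Then $n_l\le(2p)^{l-1}C_1\cdots C_{l-1}$, and (1) gives $n_lD_l^2/\tau\le\theta^l$ for $l<r$. By (9), we have $\Sigma_{l+1}\le30\theta(\Sigma_l+\theta^l)$. Since $\Sigma_1\le3$, induction yields $\Sigma_l\le(60\theta)^l$.

Add the conservation equations along the path of the word of a cell. This shows that the flow through the cell equals the flow on the exit arc of that word, plus a signed sum of the flows through its side edges. Apply this identity recursively to the cut cells. It expresses $\mathrm{val}(y)-y_*$ as a signed sum over at most $2\nu_l$ own arcs of each cut cell of level $l$. All these arcs are blocked, because cut cells are active.

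By (8), the Cauchy-Schwarz inequality and $\nu_l\le\theta C_r$,

$$\begin{aligned}|\mathrm{val}(y)-y_*|&\le\sum_{l=1}^r\nu_l\sqrt{12n_l\Sigma_l/\rho}\\&\le r\theta C_r\sqrt{12\,\theta^{r-1}(60\theta)^rC/\rho}\\&\le(60\theta)^{r+1}C_r\sqrt{C/\rho}\le1/4,\end{aligned}$$

where the last step uses (1). Furthermore, (8) and (1) give $\|y_\emptyset\|^2\le18\nu_1\le18\sqrt\rho$. Thus (7) implies $|y_*|\le1/4$, and so $\mathrm{val}(y)\le1/2$.

*Scaling.* Before scaling, the constraint values at $0$ lie in $[-\rho^4,-1/\rho]$. The gradients of the constraints and of the objective at $0$ have norm at most $\rho^4$. Hence Assumption 2.1 holds after scaling, and the gap $1/2$ becomes $\rho^{-8}/2>2^{-L}$. □

**Remark 3.1** The error term $D^2/\tau$ in (9) limits one level to $C_1\le\sqrt\tau$. Nesting permits $C_l\approx\tau^{2^{-l}}$, so that the product $C$ approaches $\tau$.

## 4 Deterministic Methods

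In this section $\gamma=2$ and $w=2p$. For $l<r$, let $h_l(\xi)$ denote the first $\log_2C_l$ bits of the letter $\xi$. An edge of $G_l$ of depth $d$ receives the single label

$$(d,\ h_l(\text{key}),\ \text{bit }d,\ \text{bit }d-w),$$

where a missing key or bit is read as zero. Thus $|\Lambda_l|=4D_lC_l$. The edge $e_d(\omega)$ and the side edges of $\omega$ at depth $d$ have pairwise different labels. Each $G_l$ has at most $(D_l+1)2^{2p+1}$ edges and exit arcs, so $n\le\rho^A$.

Fix a deterministic method that makes fewer than $S$ evaluations. By adding dummy evaluations, we may assume that it evaluates at $x^1,\dots,x^{S-1}$ and returns $x^S$. We construct the plan while the method runs. Arbitrary choices below are made by a fixed rule.

**Algorithm 4.1. Resisting Oracle.** For $s=1,\dots,S$, receive $x^s$ and perform the following steps.

**Step 1** Let $\Pi^s_\alpha$ be the orthogonal projector on the span of $y^1_\alpha,\dots,y^s_\alpha$, with $\Pi^0_\alpha:=0$. Give each arc $e$ the weight $\mu_s(e):=\sum_\alpha(\Pi^s_\alpha)_{ee}$. The sum runs over the types for which $e$ is a coordinate of $y_\alpha$.

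**Step 2** Let $l$ be the level of the $s$th letter. If $l<r$, draw $h$ uniformly from the range of $h_l$, independently of the past, and allow the letters $\xi$ with $h_l(\xi)=h$. If $l=r$, allow all letters. Let $\xi_s$ be an allowed letter that minimizes $\mu_s(R_s(\xi))$.

**Step 3** For each $\alpha$ of level less than $r$, consider the words that agree with the letters chosen so far for the period of $\alpha$. Let $F^s_\alpha$ be the convex hull of their vectors $\chi$. Let $K^s_\alpha$ be the cone generated by $F^s_\alpha$ and the stored points $v^1_\alpha,\dots,v^{s-1}_\alpha$. Choose and store $v^s_\alpha\in F^s_\alpha$ such that the projection of $z^s_\alpha$ on $K^s_\alpha$ lies in the cone generated by $v^1_\alpha,\dots,v^s_\alpha$.

**Step 4** Answer with the values and gradients given by

$$\phi^s_\alpha(u):=\|u\|^2+\rho\sum_{t\le s}\|W_t(I-\Pi^{t-1}_\alpha)u\|^2,\qquad\psi^s_\alpha(z):=\|z\|^2+\tau\,\mathrm{dist}(z,K^s_\alpha)^2.$$

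Report the Hessians as $2\sqrt\rho\,I$ and $2I$, respectively, and all higher derivatives as zero.

The stored points record what the oracle has conceded in its earlier answers. We first check consistency, and then show that these concessions do no harm.

**Lemma 4.1. Consistency.** All reported values and gradients are those of $\phi^S_\alpha$ and $\psi^S_\alpha$. The quadratic $\phi^S_\alpha$ satisfies (a) with $0$ in place of $\sigma$, and its Hessian lies between $2I$ and $10\rho I$. The output $x^S$ satisfies (7).

**Proof.** For $t>s$ we have $(I-\Pi^{t-1}_\alpha)y^s_\alpha=0$. The terms added after step $s$ therefore vanish at $y^s_\alpha$ together with their gradients.

The cones $K^s_\alpha$ decrease with $s$, and all later ones contain the projection of $z^s_\alpha$ on $K^s_\alpha$. Hence this projection never changes. It determines the value and the gradient of the squared distance at $z^s_\alpha$.

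The total weight in Step 1 is a sum of ranks, so it is at most $m_0S\le\rho^4$. At least $2^p/\rho\ge\rho^{11}$ letters are allowed in Step 2. By Lemma 3.2,

$$\mu_s(W_{s+1})\le\rho^{-7}\qquad(s\le S).\tag{10}$$

An orthogonal projector satisfies $(\Pi u)_e^2\le\Pi_{ee}\|u\|^2$. For $s=S$, this and (10) give (7).

Finally, write $\phi^S_\alpha(u)=\|u\|^2+\rho\|W'u\|^2$ with $W':=\sum_{t\le S}W_t(I-\Pi^{t-1}_\alpha)$. By (4) and (10), $\|W'u-Wu\|^2\le\|u\|^2/\rho$. This implies both parts of (a), and also $\|W'\|\le2$, which bounds the Hessian. □

**Lemma 4.2. The Stored Points Avoid the Side Edges.** With positive probability, all cones $K^S_\alpha$ satisfy (c).

**Proof.** Let $\omega$ be the final word of the period of $\alpha$, and let $l$ be its level. The cone $K^S_\alpha$ is generated by $\chi(\omega)$ and stored points, and each generator has coordinate sum $D_l$. Since $\lambda(\omega)^{\mathrm T}\chi(\omega)=0$, it suffices to show that $\lambda(\omega)^{\mathrm T}v\le\theta$ for every stored point $v$.

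Condition on the history up to the moment when $v$ is stored, and suppose that $j_0$ letters of $\omega$ have been chosen by then. The point $v$ is the mean of $\chi(\omega')$ for some distribution on the words $\omega'$ that begin with these letters. Let $\pi_j$ be the distribution of $h_l$ applied to the $j$th letter of $\omega'$. Let $H_j$ be the value of $h_l$ on the $j$th letter of $\omega$.

At each depth, the label of the path of $\omega'$ matches at most one side edge of $\omega$. There is no match in the stages up to $j_0$, and stage $j_0+1$ contributes at most $p$. A match in a stage $j+1$ with $j>j_0$ requires the $j$th letters of $\omega$ and $\omega'$ to have the same value of $h_l$. Therefore

$$\lambda(\omega)^{\mathrm T}v\le p(1+X),\qquad X:=\sum_{j_0<j<C_l}\pi_j(H_j).$$

The $H_j$ with $j>j_0$ are drawn after $v$ is stored. Hence the terms of $X$ are independent, lie in $[0,1]$ and have mean $1/C_l$. It follows that $\mathrm E\exp X\le(1+2/C_l)^{C_l}\le e^2$, so $\Pr(X\ge p)\le e^{2-p}$.

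There are at most $m_0S\le\rho^4$ stored points, and $\rho^4e^{2-p}<1$. Since $p(1+p)\le\theta$, the lemma follows. □

We can now prove the main result.

**Theorem 4.1. Deterministic Lower Bounds.** For every $\delta\in(0,1)$ there is a constant $A$ such that the following statements hold for all $m\ge1$.

(i) If $\kappa\ge A$ and $L\ge24\log_2\kappa$, then
$$N(\mathcal P(m,\kappa,L))\ge\min(\sqrt\kappa\,m^{1/4},\kappa^{1-\delta})/(\log\kappa)^A.$$

(ii) If $k\ge A$ and $L\ge24\log_2k$, then
$$N(\mathcal H(m,k,L))\ge\min(k\,m^{1/4},k^{3/2-\delta})/(\log k)^A.$$

Both bounds already hold for $C^\infty$ constraints, in dimension at most $\kappa^A$ and $k^A$, respectively.

**Proof.** Fix an outcome of Algorithm 4.1 as in Lemma 4.2. Apply Lemma 2.1 to each $\phi^S_\alpha$ and $\psi^S_\alpha$, with $U$ consisting of $0$ and the arguments at which the function was evaluated.

For $\phi^S_\alpha$, take $M=2\sqrt\rho\,I$, and let $\mathcal M$ be the segment from $M$ to the Hessian of $\phi^S_\alpha$. By Lemma 4.1, any $M',M''\in\mathcal M$ satisfy $2I\preceq M'\preceq10\rho I$ and $M'\preceq5\sqrt\rho\,M''$. Each Hessian of the resulting function $\phi_\alpha$ lies between $M'/2$ and $3M'/2$ for some $M'\in\mathcal M$. Hence $\phi_\alpha$ is $15\sqrt\rho$-harmonically convex, and it is $15\rho$-conditioned with respect to $I$.

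For $\psi^S_\alpha$, take $M=2I$, and let $\mathcal M$ consist of the matrices between $2I$ and $(2+2\tau)I$. The Hessians of the resulting function $\psi_\alpha$ lie between $I$ and $5\tau I$.

These inequalities are preserved under linear substitutions, positive scaling and the addition of affine functions. The constraints are therefore $\max(15\sqrt\rho,5\tau)$-harmonically convex. They are also $15\rho$-conditioned with respect to matrices that do not depend on the plan.

By Lemmas 4.1 and 4.2, the functions are admissible and reproduce all answers of the oracle. The method thus returns $x^S$, which is not a solution by Lemma 3.3. So at least $S$ evaluations are needed, and (3)-(4) bound $S$ from below.

For (i), take $\rho=\tau=\kappa/15$. For (ii), take $\tau=k/15$ and $\rho=\tau^2$. □

**Remark 4.1** The proof never uses that the arguments $y^s_\alpha$ and $z^s_\alpha$ of an evaluation come from one point. The theorem remains true if each constraint may be evaluated at a point of its own.

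**Remark 4.2** For $m\ge\kappa^2$, part (i) rules out any bound of the form $\kappa^{a}$ times a polynomial in $L$ and $\log m$, with $a<1$.

## 5 Randomized Methods and Linear Constraints

The cones of Section 4 depend on the points chosen by the method. We now replace them by fixed cones, at the price of more labels. In this section $\gamma=3$ and $w\ge\max(2p,D_1,\dots,D_r)$. Apart from its exit arcs, each $G_l$ is then a binary tree, and the dimension is no longer polynomially bounded.

**Lemma 5.1. A Labeling for All Plans.** For each $l<r$ there is a labeling of $G_l$ for which the cone $K_l$ generated by all vectors $\chi(\omega')$ satisfies (c) for every word $\omega$.

**Proof.** Write $D=D_l$. Give an edge $e$ of depth $d$ the labels $(d,i,h_i(e))$ for $i=1,\dots,D$, where the $h_i(e)$ are independent and uniform in $\{1,\dots,D\}$.

Fix two words $\omega,\omega'$. The path of $\omega'$ contains at most one side edge of $\omega$, which contributes $D$ to $\lambda(\omega)^{\mathrm T}\chi(\omega')$. The remainder is a sum of at most $D^2$ independent indicators of mean $1/D$. It exceeds $4D$ with probability at most $\exp((e-1)D-4D)<4^{-D}$.

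There are $4^D$ pairs of words. Hence some labeling satisfies $\lambda(\omega)^{\mathrm T}\chi(\omega')\le5D=(5/D)\mathbf 1^{\mathrm T}\chi(\omega')$ for all pairs, and $5\le\theta$. □

**Theorem 5.1. Randomized Lower Bound.** For every $\delta\in(0,1)$ there is a constant $A$ such that, for $m\ge1$, $\kappa\ge A$ and $L\ge24\log_2\kappa$,

$$N^{\rm rand}(\mathcal P(m,\kappa,L))\ge\min(\sqrt\kappa\,m^{1/6},\kappa^{1-\delta})/(\log\kappa)^A.$$

**Proof.** Take $\rho=\tau=\kappa/15$. Obtain $\psi_\alpha$ from $\|z\|^2+\tau\,\mathrm{dist}(z,K_l)^2$ as in the proof of Theorem 4.1, with $U=\{0\}$. These functions do not depend on the plan.

Put $\eta:=\rho^{-3}$ and $J(u):=\sqrt{1+\|u\|^2}$. Let $\zeta(a)$ be the average of $(a-a')_+^2$ over a smooth density of $a'$ supported in $[0,\eta]$. Then $\zeta$ is smooth, and

$$(a-\eta)_+^2\le\zeta(a)\le a_+^2,\qquad0\le\zeta'(a)\le2a_+,\qquad0\le\zeta''\le2.$$

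Define

$$\phi_\alpha(u):=\|u\|^2+\rho\sum_{t\le S}\zeta(a_t(u)),\qquad a_t(u):=\|W_tu\|-\eta J(u).$$

The $t$th term vanishes near every point with $W_tu=0$, so $\phi_\alpha$ is smooth. Elsewhere that term has the Hessian $\zeta''\nabla a_t\nabla a_t^{\mathrm T}+\zeta'\nabla^2a_t$. We have

$$\nabla a_t\nabla a_t^{\mathrm T}\preceq2W_t+2\eta^2I,\qquad0\preceq\nabla^2\|W_tu\|\preceq W_t/\|W_tu\|,\qquad0\preceq\nabla^2J\preceq I/J.$$

Since $\zeta'(a_t)\le2\|W_tu\|$, the Hessian of the term lies between $-2\eta I$ and $6W_t+4\eta^2I$. The sets $W_t$ are disjoint and $S\le\rho$, so $I\preceq\nabla^2\phi_\alpha\preceq15\rho I$.

Next, $\|W_tu\|^2\le2\zeta(a_t)+8\eta^2J^2$. Summing over $t$ gives $\|u\|^2+\rho\|Wu\|^2\le2\phi_\alpha(u)+\sigma$. If $Wu=0$, then $\phi_\alpha(u)=\|u\|^2$. The functions are therefore admissible for every plan.

Draw the letters independently and uniformly. Consider a method with fewer than $S$ evaluations, and fix its random choices. Define an auxiliary run in which the $s$th evaluation is answered using only the terms with $t\le s$. In this run $x^s$ depends only on $\xi_1,\dots,\xi_{s-1}$, where $x^S$ again denotes the output. For $s\le t\le S$, Lemma 3.2 gives

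$$\mathrm E\big[\|W_{t+1}y^s_\alpha\|^2/J(y^s_\alpha)^2\big]\le2^{-p}.$$

By Markov's inequality, with probability at least $1-m_0S^22^{-p}\eta^{-2}\ge1-1/\rho$ we have $\|W_{t+1}y^s_\alpha\|<\eta J(y^s_\alpha)$ for all these $s,t$ and all $\alpha$.

In that event the omitted terms vanish near every evaluation point, so the auxiliary run is the true run. Its output satisfies (7) and is not a solution, by Lemma 3.3. After averaging over the random choices of the method, we find a plan on which it succeeds with probability at most $1/\rho$. The bound follows from (3)-(4). □

The cones $K_l$ are polyhedral, so they can also be imposed by linear constraints.

**Theorem 5.2** For every $\delta\in(0,1)$ and all sufficiently large $k$ there is an $m$ such that $N(\mathcal H(m,k,L))\ge k^{2-\delta}$ for all $L\ge24\log_2k$. At most $k^6$ constraints of the hard programs are nonlinear.

**Proof.** Take $\rho=\tau=(k/15)^2$, and apply Lemma 3.1 with $\delta/2$ and $\lceil\rho^3\rceil$ in place of $\delta$ and $m$. Then $S\ge k^{2-\delta}$ for large $k$, and $m_0\le k^6$.

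Put $\psi_\alpha(z):=\|z\|^2$, and add the conditions $z_\alpha\in K_l+\rho^{-3}[-1,1]^{\Lambda_l}$. These are finitely many linear inequalities with unit normals and right-hand sides in $[\rho^{-3},1]$. They satisfy Assumption 2.1 after scaling, and they hold at the good point of Lemma 3.3. They also imply $\tau\,\mathrm{dist}(z_\alpha,K_l)^2\le\sigma$. So (b) holds at every point where the proof of Lemma 3.3 uses it.

Run Algorithm 4.1 for the functions $\phi_\alpha$ only, allowing all letters in Step 2, and answer truthfully for the other constraints. The statements of Lemma 4.1 about $\phi^S_\alpha$ and $x^S$ remain valid. We conclude as in Theorem 4.1. □

## 6 Matching Upper Bounds

We now show that the exponents in Theorem 4.1 are exact in the ranges claimed. Only evaluations are counted, and we do not try to optimize the power of $L$. Write $\|u\|_i^2:=u^{\mathrm T}Q_iu$.

We start with a feasibility problem. Suppose that the $g_i$ are $\kappa$-conditioned, that $|g_i(0)|\le1$ and $\|\nabla g_i(0)\|\le1$, and that some unknown $z\in\mathcal B$ satisfies $g_i(z)\le0$ for all $i$. Fix $\epsilon\in(0,1)$ and put

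$$\ell:=\log(3/\epsilon),\qquad T:=\lceil\sqrt{54\kappa\ell}\,m^{1/4}\rceil.$$

Let $\hat g_i(v)$ be the maximum of $g_i(y)+\nabla g_i(y)^{\mathrm T}(v-y)+\|v-y\|_i^2/2$ over the points $y$ evaluated so far, the first of which is $0$. Then $\hat g_i\le g_i$, and $\hat g_i-\|\cdot\|_i^2/2$ is convex. The model slack $s_i(v):=\epsilon-\hat g_i(v)$ is at most $3$ on $\mathcal B$ and at least $\epsilon$ at $z$.

Given a center $\bar x$, reserves $t_i>0$ and weights $w_i\ge1$, define the potential function

$$F(v):=\sum_iw_i\log(3/s_i(v))+\sum_i\|v-\bar x\|_i^2/(18t_i),$$

with $F(v)=\infty$ unless all slacks are positive.

The following algorithm takes accelerated steps on these models, as in the bundle-level methods of Ref. 18. A *light* constraint pays for the error of a step from its reserve. Once the reserve is exhausted, the constraint becomes *heavy* and pays from its current slack.

**Algorithm 6.1. One Round.** The input consists of $\bar x\in\mathcal B$ and $t>0$.

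**Step 0** Set $x=\bar x$ and $a=T$. For every $i$, set $w_i=1$, $e_i=0$ and $u_i=Tt_i$, and call $i$ light.

**Step 1** Let $v$ minimize $F$ on $\mathcal B$. Evaluate at $y=(ax+v)/(a+1)$ and update the models.

**Step 2** Let $v^+$ minimize the updated $F$ on $\mathcal B$, and let $s_i^+$ be the updated slacks at $v^+$. Set $d_i=\|v^+-v\|_i^2$ and add $d_i$ to $e_i$.

**Step 3** If $\kappa e_i>T^2t_i$ for some light indices $i$, make them heavy, set their weights to $\sqrt m$, and return to Step 1.

**Step 4** If $\kappa d_i>Ts_i^+$ for some heavy $i$, return to Step 1.

**Step 5** Set $x=(ax+v^+)/(a+1)$, add $s_i^+$ to $u_i$, and increase $a$ by one. If $a<4T$, return to Step 1. Otherwise output the new center $x$ and the new reserves $u/(8T)$.

**Lemma 6.1. Progress in One Round.** Suppose that

$$g_i(\bar x)+t_i\le\epsilon+\Delta\quad\text{for all }i,\qquad\sum_i\|z-\bar x\|_i^2/t_i\le18m\ell.\tag{11}$$

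Then Algorithm 6.1 makes $\mathcal O(\sqrt{\kappa\ell}\,m^{1/4}+\sqrt m\,\ell)$ evaluations, and its output satisfies (11) with $\Delta/4$ in place of $\Delta$.

**Proof.** The minimum of $F$ is nonnegative and never decreases during the round. As long as at most $\sqrt m$ indices are heavy, we have $\sum_iw_i\le2m$ and $\min F\le F(z)\le3m\ell$.

A minimizer $v$ of $F$ also minimizes on $\mathcal B$ the convex function

$$P(v'):=-\sum_iw_is_i(v')/s_i(v)+\sum_i\|v'-\bar x\|_i^2/(18t_i),$$

because $P$ and $F$ have the same directional derivatives at $v$. By strong convexity,

$$P(v')-P(v)\ge\sum_i\Big(\frac{w_i}{2s_i(v)}+\frac1{18t_i}\Big)\|v'-v\|_i^2\qquad(v'\in\mathcal B).\tag{12}$$

Let $\Omega(\xi):=\xi-1-\log\xi\ge0$. An update can only lower the slacks. By (12), Steps 1 and 2 therefore raise $\min F$ by at least

$$\sum_i\Big(w_i\,\Omega\Big(\frac{s_i^+}{s_i(v)}\Big)+\frac{w_id_i}{2s_i(v)}+\frac{d_i}{18t_i}\Big),\tag{13}$$

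where $s_i(v)$ is the slack before the update.

Summing (13) gives $\sum_ie_i/t_i\le54m\ell$. Every heavy index has $e_i/t_i>T^2/\kappa\ge54\sqrt m\,\ell$. By induction, the number of heavy indices never exceeds $\sqrt m$. In particular, Step 3 causes at most $\sqrt m$ returns.

If Step 4 causes a return because of $i$, then either $s_i^+\le s_i(v)/2$ or $d_i/s_i(v)>T/(2\kappa)$. So (13) is at least $\sqrt m\min(1/6,T/(4\kappa))$, and there are $\mathcal O(\sqrt m\,\ell(1+\kappa/T))$ such returns. Step 5 is performed $3T$ times. This proves the bound on the number of evaluations.

In Step 5 the new point $x^+$ satisfies $x^+-y=(v^+-v)/(a+1)$. The quadratic upper bound for $g_i$ at $y$ gives

$$(a+1)(g_i(x^+)-\epsilon)\le a(g_i(x)-\epsilon)-s_i^++\kappa d_i/(2T).$$

While $i$ is light, the last terms add up to at most $Tt_i/2$. While it is heavy, each of them is at most $s_i^+/2$. At the end of the round we therefore have

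$$4T(g_i(x)-\epsilon)\le T\Delta-u_i/2,$$

which is the first part of the claim.

For the second part, take $v'=z$ in (12). Since $P(z)\le m\ell$ and $P(v)\ge-2m$, every minimizer of $F$ satisfies $\sum_i\|z-v\|_i^2/s_i(v)\le6m\ell$. The final pair $(x,u/(4T))$ is an average of $(\bar x,t)$, with weight $1/4$, and of the accepted pairs $(v^+,s^+)$. The function $\|z-x\|_i^2/t_i$ is jointly convex in $(x,t_i)$. Hence the sum in (11) for the output is at most

$$2\big(\tfrac14\cdot18+\tfrac34\cdot6\big)m\ell=18m\ell.\qquad\Box$$

**Theorem 6.1** For all $m,\kappa,k,L\ge1$,

$$N(\mathcal P(m,\kappa,L))=\mathcal O\big(\min(\kappa L,\sqrt\kappa\,m^{1/4}L^3)\big),\qquad N(\mathcal H(m,k,L))=\mathcal O\big(\min(k^2L,k\,m^{1/4}L^3)\big).$$

**Proof.** The second bound follows from the first by taking $Q_i=\nabla^2g_i(0)/k$.

The bound $\kappa L$ is attained by the moving balls iteration (Ref. 9), written in the seminorms $\|\cdot\|_i$. Starting at $0$, replace the current feasible point $x$ by a minimizer of $c^{\mathrm T}x'$ over the $x'\in\mathcal B$ with

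$$g_i(x)+\nabla g_i(x)^{\mathrm T}(x'-x)+\kappa\|x'-x\|_i^2/2\le0\quad\text{for all }i.$$

Every such $x'$ is feasible. If $x^*$ is optimal, then at $x'=x+(x^*-x)/\kappa$ the left side is at most $(1-1/\kappa)g_i(x)+g_i(x^*)/\kappa\le0$. So each evaluation reduces the objective gap by the factor $1-1/\kappa$.

It remains to treat $m\le\kappa^2$. For the feasibility problem, (11) holds with $\bar x=0$, $t=\mathbf 1$ and $\Delta=2$, because $\|z\|_i^2\le4$. By Lemma 6.1, $\mathcal O(\ell)$ rounds give a point with $g_i\le2\epsilon$ for all $i$. They use $\mathcal O(\sqrt\kappa\,m^{1/4}\ell^2)$ evaluations.

Take $\epsilon=2^{-2L-3}$, and add the constraint $c^{\mathrm T}x-f\le0$ for a trial value $f\in[-1,1]$. Declare failure if a subproblem is infeasible, if the bound on the evaluations is exceeded, or if the final point violates a constraint by more than $2\epsilon$. Failure is impossible when $f$ is at least the optimal value $f^*$.

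After $\mathcal O(L)$ bisection steps we thus have an $x\in\mathcal B$ with $g_i(x)\le2\epsilon$ for all $i$ and $c^{\mathrm T}x\le f^*+3\epsilon$. By Assumption 2.1, $(1-2^{L+1}\epsilon)x$ is a solution. □

**Corollary 6.1** Fix $a\ge0$. As $\kappa\to\infty$, with $m=\lceil\kappa^a\rceil$ and $L=24\log_2\kappa$,

$$N(\mathcal P(m,\kappa,L))=\kappa^{\min(1/2+a/4,\,1)+o(1)}.$$

If $a\le2$, then as $k\to\infty$, with $m=\lceil k^a\rceil$ and $L=24\log_2k$,

$$N(\mathcal H(m,k,L))=k^{1+a/4+o(1)}.$$

**Proof.** Combine Theorems 4.1 and 6.1, and let $\delta$ tend to $0$. □

## 7 Conclusions

The results of Refs. 6-8 say that functional constraints add little to the number of evaluations when one norm serves all of them. We have shown that this is false when each constraint has its own norm, as harmonic convexity allows. For deterministic methods with given matrices $Q_i$, the price is a factor of about $m^{1/4}$, until acceleration is lost entirely near $m=\kappa^2$.

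The bounds of Refs. 1 and 3 grow polynomially with $m$. Theorem 4.1 shows that, for $m\le k^2$, some polynomial growth is forced by lack of information alone, even if all subproblems are solved for free. Theorems 5.2 and 6.1 show that the power $k^2$, which appears in Ref. 3, is the correct one for deterministic evaluation bounds that are uniform in $m$.

Three questions remain open. For randomized methods on $\mathcal P$, the exponent of $m$ lies between $1/6$ and $1/4$. For $\mathcal H$, the transition from $k^{3/2}$ at $m=k^2$ to $k^2$ for large $m$ is not determined. Finally, our lower bounds do not grow with $L$ beyond the threshold stated, so the joint dependence on $m$ and the accuracy is not settled.
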